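# Generalized Nash equilibrium seeking with node variables in monotone aggregative games under arbitrarily irregular gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute variational generalized Nash equilibria of aggregative games with a monotone Lipschitz pseudo-gradient and affine coupling constraints, when the players communicate only by pairwise bidirectional exchanges. The order of the exchanges is arbitrary, provided that it does not depend on the players' random draws and that the pairs meeting infinitely often form a connected graph. No bound on the time needed to connect the network is assumed. In our randomized algorithm all players run the same code and need no information on the network. Each stores a fixed number of local vectors, nine scalars and a counter. If the KKT system is solvable, the algorithm converges almost surely, with asymptotic residual $O(\log^2c/c)$, where $c$ counts how many times the schedule has halved disagreement. We also prove that an anonymous linear time-invariant algorithm that converges on fixed complete graphs needs at least $(N-6)/4$ variables per player to handle these schedules, for a large number $N$ of players. This holds already for strongly monotone quadratic games arbitrarily close to potential games.

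## I. INTRODUCTION

### A. Motivation and literature overview

Markets, charging fleets and congested networks are often modeled as games whose players interact through an aggregate and share limited resources. In a large population, a distributed method for computing a generalized Nash equilibrium (GNE) should let players act at their own pace, and their memory should not grow with the network.

Yi and Pavel [1] obtained asynchronous GNE seeking from the ARock framework [2], with one auxiliary variable per edge. Cenedese, Belgioioso, Grammatico and Cao [3] replaced these by node variables, for strongly monotone games on a fixed graph with i.i.d. activations and bounded delays. They suggested that node variables should suit changing topologies, and left that problem open.

Methods for changing graphs usually rely on a quantitative connectivity assumption. The algorithms in [4], [5] assume bounded intercommunication intervals or i.i.d. gossip, and those for variational inequalities in [6] are tuned to a spectral bound. Merely monotone games and time-varying graphs are also left as future work in the recent GNE method [7].

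Averaging needs much less. With bidirectional exchanges, it converges whenever the pairs that meet infinitely often form a connected graph [8]. Some strictly or strongly convex optimization problems can also be solved without tuning to the network [9], [10], because local updates improve a common dual objective. A general game has no such objective. A group of players that is isolated for a long time may take itself for the whole network and solve the wrong problem, and repeated episodes of this kind can amplify errors.

In this paper we show that, for pairwise gossip independent of the players' random draws, the connectivity that suffices for averaging also suffices for GNE seeking with node variables.

1. We construct a test with which anonymous players eventually recognize when an average is complete (Theorem 2).
2. We use it to solve every monotone Lipschitz aggregative game with affine coupling constraints and a solvable KKT system (Theorem 3). The asymptotic rate adapts to the mixing that actually takes place.
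3. We show that anonymous linear time-invariant algorithms that converge on fixed complete graphs cannot do this with $o(N)$ variables per player (Theorem 4). They need as much memory, in order of magnitude, as edge variables on a complete graph.

We are not aware of an earlier method for non-potential monotone games under this connectivity assumption whose number of local vectors is independent of $N$.

Classical ways to delimit rounds use known neighbors [11], a diameter bound [12] or a distinguished node [13]. Our test uses none of these. It builds on two known ideas: signed edge quantities cancel over a set with no outgoing edge [14], and a random vector can verify a linear identity [15]. Its analysis uses a sorting argument from [16]. The underlying synchronous method is a Halpern iteration with inexact resolvents, as in [17].

### B. Structure of the paper

Section III formulates the game. Section IV describes the network and a synchronous method that tolerates inexact averages. Section V presents the asynchronous algorithm, Section VI gives the lower bound, and Section VII concludes. All proofs are in the Appendix.

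## II. NOTATION

### A. Basic notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Bold symbols stack local vectors, as in $\boldsymbol x=\mathrm{col}(x_1,\dots,x_N)$. The unit vectors of $\mathbb R^N$ are $e_i$, and $\Pi_0=\frac1N\mathbf 1\mathbf 1^\top$. Logarithms are in base 2, and $\imath$ is the imaginary unit.

### B. Operator-theoretic notation

For a closed convex set $Z$, we write $\mathrm{proj}_Z$ for the projection and $\mathrm N_Z$ for the normal cone. A map $G$ is monotone on $Z$ if $\langle G(u)-G(u'),u-u'\rangle\ge0$ for all $u,u'\in Z$. A map is nonexpansive if it is 1-Lipschitz. The set of zeros of an operator is denoted by $\mathrm{zer}$.

## III. PROBLEM FORMULATION

### A. Mathematical formulation

There are $N\ge2$ players. Player $i$ chooses $x_i\in\Omega_i\subseteq\mathbb R^{n_i}$ to solve

$$\min_{x_i\in\Omega_i} f_i\big(x_i,\sigma(\boldsymbol x)\big)\quad\text{s.t.}\quad\sum_{j=1}^N(A_jx_j-b_j)\le0,\tag{1}$$

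where $\sigma(\boldsymbol x)=\frac1N\sum_jB_jx_j\in\mathbb R^q$ and $b_j\in\mathbb R^m$. The data $f_i,\Omega_i,A_i,B_i,b_i$ are private.

The gradient of player $i$'s cost in $x_i$, including its own effect on the aggregate, has the form $F_i(x_i,\sigma(\boldsymbol x))$. Player $i$ can evaluate $F_i$ but does not observe $\sigma(\boldsymbol x)$. The pseudo-gradient is $F(\boldsymbol x)=\mathrm{col}\big(F_i(x_i,\sigma(\boldsymbol x))\big)$.

**Standing Assumption 1.** Each $\Omega_i$ is nonempty, closed and convex. Each $f_i$ is differentiable, and $F_i$ is $\ell$-Lipschitz on $\Omega_i\times\mathbb R^q$. The map $F$ is monotone on $\prod_i\Omega_i$. □

### B. Variational GNE

We seek $\boldsymbol x$ and a common multiplier $\lambda\in\mathbb R^m$ such that

$$\begin{aligned}&0\in F_i(x_i,\sigma(\boldsymbol x))+A_i^\top\lambda+\mathrm N_{\Omega_i}(x_i)\quad\forall i,\\&0\le\lambda\perp\textstyle\sum_j(b_j-A_jx_j)\ge0.\end{aligned}\tag{2}$$

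Such an $\boldsymbol x$ is a variational GNE (v-GNE) of (1), see [18].

**Standing Assumption 2.** System (2) has a solution. □

This holds, for example, for compact sets $\Omega_i$ under Slater's condition. Uniqueness is not required.

## IV. SYNCHRONOUS DISTRIBUTED GNE SEEKING

### A. Communication network

At each time $t=0,1,\dots$ two players *meet*: they exchange data and update their variables in one atomic operation. The sequence of meetings is the *schedule*. The players know neither the schedule nor $t$. A schedule is *admissible* if the pairs that meet infinitely often form a connected graph on all $N$ players.

**Standing Assumption 3.** The schedule is admissible and is fixed independently of the players' random draws. □

Links may disappear forever, players may first appear arbitrarily late, and the network may stay split for longer and longer intervals.

When $i$ and $j$ replace two numbers by their mean, they apply the *meeting matrix* $I-\frac12(e_i-e_j)(e_i-e_j)^\top$.

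**Lemma 1.** Let $W$ be a finite product of meeting matrices. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each component of the graph of these meetings. For $u\in\mathbb R^N$ and $\Delta=\|u\|^2-\|Wu\|^2$:

(i) $\|(I-\Pi)u\|^2\le2N^2\Delta$;

(ii) $\|u-Wu\|^2\le8N^2\Delta$;

(iii) $\|(I-\Pi)u\|\le4N^2\|u-Wu\|$. □

Divide time into consecutive *mixing periods*. A period ends as soon as the product $W$ of its meeting matrices satisfies $\|W-\Pi_0\|\le\frac12$. Let $c(t)$ be the number of periods completed by time $t$.

By Lemma 1(i), a connected sequence of meetings gives $\|W-\Pi_0\|^2\le1-1/(2N^2)$. Hence $c(t)\to\infty$ for every admissible schedule. If every $B$ consecutive meetings form a connected graph, then $c(t)\ge\lfloor t/(3N^2B)\rfloor$.

### B. Algorithm design

Player $i$ holds the node variable

$$\omega_i=(x_i,\lambda_i,z_i)\in Z_i:=\Omega_i\times\mathbb R^m_{\ge0}\times\mathbb R^m$$

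and contributes $H_i\omega_i:=(B_ix_i,\lambda_i,z_i)$ to a network average. For $v=(\sigma,\lambda,z)$, define

$$G_i(\omega_i,v)=\begin{bmatrix}F_i(x_i,\sigma)+A_i^\top\lambda_i\\ b_i-A_ix_i+z_i-z\\ \lambda-\lambda_i\end{bmatrix}.$$

Let $Z=\prod_iZ_i$ and $G(\boldsymbol\omega)=\mathrm{col}\big(G_i(\omega_i,\frac1N\sum_jH_j\omega_j)\big)$. This operator does not depend on any graph.

**Proposition 1.** The map $G$ is monotone and $L$-Lipschitz on $Z$, with

$$L=\ell\big(1+\max_i\|B_i\|\big)+\max_i\|A_i\|+1.$$

The set $\mathrm{zer}(G+\mathrm N_Z)$ is nonempty. At each of its points the $\lambda_i$ coincide and solve (2) together with $\boldsymbol x$. □

We take $\gamma=1/(2L)$ and measure accuracy by

$$\mathrm{res}(\boldsymbol\omega)=\gamma^{-1}\big\|\boldsymbol\omega-\mathrm{proj}_Z(\boldsymbol\omega-\gamma G(\boldsymbol\omega))\big\|.$$

Fix an initial point $\boldsymbol\omega^0\in Z$. Let $\boldsymbol\omega^*$ be the point of $\mathrm{zer}(G+\mathrm N_Z)$ nearest to it, and let $D=\|\boldsymbol\omega^0-\boldsymbol\omega^*\|$.

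### C. Synchronous algorithm with inexact averages

Group the rounds $k=1,2,\dots$ into consecutive stages, where stage $s\ge1$ has $\lceil3\log(s+1)\rceil$ rounds. Let $s(k)$ be the stage of round $k$, and let $\beta_s=2/(s+2)$.

In round $k$ of stage $s$, player $i$ contributes $v_i^k=H_i\omega_i^k$. It obtains an estimate $\hat v_i^k$ of the mean $\bar v^k=\frac1N\sum_jv_j^k$ and sets

$$\begin{aligned}\omega_i^{k+1}&=\mathrm{proj}_{Z_i}\big(y_i^s-\gamma G_i(\omega_i^k,\hat v_i^k)\big),\\ y_i^{s+1}&=\beta_s\omega_i^0+(1-\beta_s)\omega_i^{k+1}\quad\text{if round $k$ ends stage $s$}.\end{aligned}\tag{3}$$

**Theorem 1.** Suppose that, for all sufficiently large $k$ and all $i$, update (3) holds with

$$\|\hat v_i^k-\bar v^k\|\le k^{-3}\|\boldsymbol v^k\|.\tag{4}$$

The earlier iterates may be arbitrary points of $Z$. Then $\boldsymbol\omega^k\to\boldsymbol\omega^*$, and

$$\|\boldsymbol\omega^{k+1}-\boldsymbol\omega^k\|\le\frac{8D+o(1)}{s(k)},\qquad\gamma\,\mathrm{res}(\boldsymbol\omega^k)\le\frac{18D+o(1)}{s(k)}.\qquad\square$$

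## V. ASYNCHRONOUS DISTRIBUTED ALGORITHM

### A. Algorithm design

The players must decide when to end a round. No prescribed number of meetings ensures (4). Agreement with recent partners does not ensure it either, since an isolated group also reaches agreement.

We therefore average, along with the data, a *probe* $p_i\in\mathbb R^3$ whose network mean is known to be zero. During one round, each player draws a Gaussian seed $\eta_i$ and averages a copy $\zeta_i$ of it with its partners. Its probe for the next round is $\eta_i-\zeta_i$.

These differences sum to zero over each connected component of the meetings of the earlier round. Unless a weighted average is nearly uniform on every such component, it is unlikely to be close to zero. Thus a round is unlikely to end without the players met in the preceding one. We show that the group taking part keeps growing until it contains everyone.

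### B. Asynchronous algorithm with node variables on switching graphs (SW-GENO)

---

**Algorithm 1: SW-GENO**

**Input:** Player $i$ sets $k_i=1$, $\omega_i=y_i=\omega_i^0$, $v_i=H_i\omega_i$ and $p_i=0$. It draws $\eta_i\sim\mathcal N(0,I_3)$ and sets $\zeta_i=\eta_i$.

**Procedure** $\mathrm{Enter}(i,k,\hat v)$:

1. Set $p_i\leftarrow\eta_i-\zeta_i$ if $k=k_i+1$, and $p_i\leftarrow0$ otherwise.
2. Draw a new independent $\eta_i\sim\mathcal N(0,I_3)$. Set $\zeta_i\leftarrow\eta_i$, $k_i\leftarrow k$ and $\hat v_i\leftarrow\hat v$.
3. Update $(\omega_i,y_i)$ by (3) for round $k-1$, with the estimate $\hat v_i$. Set $v_i\leftarrow H_i\omega_i$.

**When $i$ and $j$ meet:**

- **Aligning:** If the counters differ, say $k_i<k_j$, run $\mathrm{Enter}(i,k_j,\hat v_j)$. Let $k$ be the common counter.
- **Averaging:** Replace $(v_i,p_i,\zeta_i)$ and $(v_j,p_j,\zeta_j)$ by their mean $(v,p,\zeta)$.
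- **Testing:** If $\|p\|\le k^{-11}$, run $\mathrm{Enter}(i,k+1,v)$ and $\mathrm{Enter}(j,k+1,v)$.

---

Let $T_k$ be the first time at which some player enters round $k$. Let $v_i^k$ be the vector that player $i$ loads on entering round $k$, and let $\hat v_i^k$ be the estimate with which it enters round $k+1$. The next result holds for arbitrary loaded vectors.

**Theorem 2.** Under Standing Assumption 3, every $T_k$ is finite, and almost surely:

(i) for all large $k$, every player enters round $k$ before any player enters round $k+1$;

(ii) for all large $k$, inequality (4) holds for every player;

(iii) $c(T_k)\le(11+o(1))\,k\log k$. □

We can now state the main result. Let $\boldsymbol\omega(t)$ collect the variables held at time $t$.

**Theorem 3.** Under Standing Assumptions 1–3, Algorithm 1 satisfies $\boldsymbol\omega(t)\to\boldsymbol\omega^*$ almost surely. In particular, the strategies converge to a v-GNE of (1). There is an absolute constant $C_0$ such that, almost surely,

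$$\limsup_{t\to\infty}\ \frac{c(t)}{\log^2c(t)}\,\mathrm{res}(\boldsymbol\omega(t))\le C_0LD.\qquad\square$$

Up to the logarithms, each mixing period is worth one iteration of an optimal centralized first-order method, whose residual after $k$ operator evaluations has order $LD/k$ (see, e.g., [19]). The bound is asymptotic. The length of the transient depends on $N$, the game, the schedule and the draws.

**Remark 1.** Theorem 1 disregards finitely many rounds, so constants can be learned during the run with a few more scalars. The maxima in $L$ can be found by max-consensus.

If evaluating $F_i$ requires $N$, each player draws a uniform label once, and the largest label is spread by max-consensus. Each player appends to $v_i$ the indicator that its own label is the largest it has seen. By Theorem 2, the rounded reciprocal of the estimated mean equals $N$ in all late rounds.

**Remark 2.** The proof uses only that $G$ is monotone and $L$-Lipschitz, that $G+\mathrm N_Z$ has a zero, and that each $G_i$ is a Lipschitz function of $\omega_i$ and of a linear average. Taking $G_i=(\nabla g_i(x_i)+z_i-z,\ x-x_i)$, where $x$ and $z$ are the averages, therefore also solves $\min_{x\in\cap_i\Omega_i}\sum_ig_i(x)$. Here the $g_i$ need only be convex with Lipschitz gradients, provided a KKT point exists.

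## VI. LIMITS OF LINEAR ALGORITHMS

On unconstrained quadratic games, the usual constant-step tracking and primal–dual schemes are linear and time-invariant. We now ask whether such a scheme, run on one edge at a time, could replace Algorithm 1.

Identify $\mathbb R^2$ with $\mathbb C$ and fix $\varrho\in(0,\frac12]$. In the family $\Gamma(N,\varrho)$, player $i$ has a type $\tau_i\in\{1,2\}$, a private number $h_i\in\mathbb C$ and an unconstrained strategy $x_i\in\mathbb C$. With $\sigma=\frac1N\sum_jx_j$, its cost is

$$f_i=\tfrac12|x_i-h_i|^2+\mathbb 1_{\{\tau_i=1\}}\,\varrho\,\mathrm{Re}(\imath\,\overline{x_i}\,\sigma).$$

Thus $F_i=x_i-h_i+\mathbb 1_{\{\tau_i=1\}}\,\imath\varrho(\sigma-x_i/N)$. The pseudo-gradient is $(1-\varrho)$-strongly monotone, and its Jacobian is within $2\varrho$ of the identity.

**Definition 1.** An *anonymous linear algorithm with $d$ variables* consists of real vector spaces $V_1,V_2$ of dimension at most $d$ and real-linear maps

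$$E_\tau:\mathbb C\to V_\tau,\qquad O_\tau:V_\tau\to\mathbb C,\qquad U_{\tau\tau'}:V_\tau\times V_{\tau'}\to V_\tau\times V_{\tau'}.$$

These may depend arbitrarily on $N$ and $\varrho$. Player $i$ starts from $\xi_i=E_{\tau_i}h_i$ and plays $O_{\tau_i}\xi_i$. A meeting of the ordered pair $(i,j)$ applies $U_{\tau_i\tau_j}$ to $(\xi_i,\xi_j)$.

The algorithm is *statically stable* if every group of players has a cyclic order of all its ordered pairs under which the variables converge from every initial state. □

Updates that use $h_i$ repeatedly are included, since $h_i$ can be stored in $\xi_i$.

**Theorem 4.** For every $\varrho\in(0,\frac12]$ there is $N_0$ such that the following holds for $N\ge N_0$. Every statically stable anonymous linear algorithm with $d<(N-6)/4$ variables fails on some game in $\Gamma(N,\varrho)$ and some admissible, eventually periodic schedule. That is, its variables are unbounded, or its strategies do not converge to the Nash equilibrium. □

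The proof shows that a correct algorithm with few variables must contain a weighted averaging process with non-real weights. Visiting the leaves of a star in turn, slowly enough, makes that process unstable.

## VII. CONCLUSION

Node variables suffice for monotone Lipschitz aggregative games with a solvable KKT system, under every admissible pairwise schedule that is independent of the players' draws. A zero-sum random probe replaces the usual bound on intercommunication times. Statically stable anonymous linear algorithms cannot achieve this with $o(N)$ variables per player.

Our results do not cover one-way or partially completed exchanges, or schedules that react to the players' states. These cases remain open, as does a deterministic anonymous counterpart of Theorem 2. We assumed exact arithmetic and did not optimize the threshold $k^{-11}$.

## APPENDIX

### Proof of Lemma 1

Following [16], relabel the players so that $u_1\le\dots\le u_N$. Cut $l$ separates $\{1,\dots,l\}$ from the other players and has gap $g_l=u_{l+1}-u_l$. Until a meeting crosses this cut, the values on its lower side are at most $u_l$ and those on its upper side are at least $u_{l+1}$.

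If a meeting is the first to cross each cut in a set $K$, its two values therefore differ by at least $\sum_{l\in K}g_l$. It lowers the squared norm by at least $\frac12\sum_{l\in K}g_l^2$. Summing over the meetings gives $2\Delta\ge\sum_{l\text{ crossed}}g_l^2$.

If $i$ and $j$ lie in one component, every cut between them is crossed. By Cauchy–Schwarz, $|u_i-u_j|^2\le2N\Delta$, which gives (i).

Let $u'=(I-\Pi)u$. Since $W\Pi=\Pi$, we have $u-Wu=u'-Wu'$. Together with $\|W\|\le1$, this gives (ii). Applying (i) to $u'$ yields

$$\|u'\|^2\le2N^2(\|u'\|^2-\|Wu'\|^2)\le4N^2\|u'\|\,\|u'-Wu'\|,$$

which proves (iii). ∎

### Proof of Proposition 1

Let $\Lambda=\mathrm{diag}(A_1,\dots,A_N)$ and $P=(I-\Pi_0)\otimes I_m$. Up to the order of the coordinates,

$$G(\boldsymbol\omega)=(F(\boldsymbol x),\boldsymbol b,0)+(\Lambda^\top\boldsymbol\lambda,\ -\Lambda\boldsymbol x+P\boldsymbol z,\ -P\boldsymbol\lambda).$$

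The second term is skew-symmetric, with norm at most $\|\Lambda\|+1$. Also, $\sqrt N\|\sigma(\boldsymbol x)-\sigma(\boldsymbol x')\|\le\max_i\|B_i\|\,\|\boldsymbol x-\boldsymbol x'\|$. Monotonicity and the Lipschitz bound follow.

At a zero, $P\boldsymbol\lambda=0$, so all $\lambda_i$ equal some $\lambda$. Moreover $0\le\lambda\perp b_i-A_ix_i+(P\boldsymbol z)_i\ge0$ for every $i$. Summing over $i$ and using the first block gives (2).

Conversely, a solution of (2) yields a zero with $\lambda_i=\lambda$ and $z_i=A_ix_i-b_i$. ∎

### Proof of Theorem 1

Let $J=(\mathrm{Id}+\gamma(G+\mathrm N_Z))^{-1}$. The point $J\boldsymbol y$ is the fixed point of the $\frac12$-contraction $\boldsymbol\omega\mapsto\mathrm{proj}_Z(\boldsymbol y-\gamma G(\boldsymbol\omega))$. The map $J$ is nonexpansive, and its fixed points are $\mathrm{zer}(G+\mathrm N_Z)$. Below, $s$ is large and $C$ denotes constants independent of $s$.

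By (3), (4) and $k\ge s$, every round $k$ of stage $s$ satisfies

$$\|\boldsymbol\omega^{k+1}-J\boldsymbol y^s\|\le\big(\tfrac12+Cs^{-3}\big)\|\boldsymbol\omega^k-J\boldsymbol y^s\|+Cs^{-3}\|J\boldsymbol y^s\|.\tag{5}$$

Let $\boldsymbol w^s$ be the value of $\boldsymbol\omega$ at the start of stage $s$. The second line of (3) gives $\|\boldsymbol w^s\|\le C(1+\|\boldsymbol y^s\|)$. Iterating (5) over the stage yields

$$\|\boldsymbol w^{s+1}-J\boldsymbol y^s\|\le Cs^{-3}(1+\|\boldsymbol y^s\|).\tag{6}$$

Consequently,

$$\|\boldsymbol y^{s+1}-\boldsymbol\omega^*\|\le\max\{D,\|\boldsymbol y^s-\boldsymbol\omega^*\|\}+Cs^{-3}(1+\|\boldsymbol y^s\|).$$

Since $\sum_s s^{-3}<\infty$, the sequence $\boldsymbol y^s$ is bounded.

Consider the exact iteration $\boldsymbol u^{s+1}=\beta_s\boldsymbol\omega^0+(1-\beta_s)J\boldsymbol u^s$ with $\boldsymbol u^1=\boldsymbol\omega^0$. By Wittmann's theorem [20], this iteration converges to the fixed point nearest to $\boldsymbol\omega^0$ whenever $J$ is nonexpansive with a fixed point, $\beta_s\to0$, $\sum\beta_s=\infty$ and $\sum|\beta_{s+1}-\beta_s|<\infty$. Hence $\boldsymbol u^s\to\boldsymbol\omega^*$.

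By induction $\|\boldsymbol u^s-\boldsymbol\omega^*\|\le D$, so $\|\boldsymbol\omega^0-J\boldsymbol u^s\|\le2D$. Let $d_s=\|\boldsymbol u^{s+1}-\boldsymbol u^s\|$. As in [21], subtracting consecutive updates gives

$$(s+1)(s+2)\,d_s\le s(s+1)\,d_{s-1}+4D.$$

Therefore

$$d_s\le\frac{4D+o(1)}s,\qquad\|\boldsymbol u^s-J\boldsymbol u^s\|\le d_s+2D\beta_s\le\frac{8D+o(1)}s.\tag{7}$$

By (6), $\|\boldsymbol y^{s+1}-\boldsymbol u^{s+1}\|\le\frac s{s+2}\|\boldsymbol y^s-\boldsymbol u^s\|+Cs^{-3}$. Multiplying by $(s+1)(s+2)$ and summing gives $\|\boldsymbol y^s-\boldsymbol u^s\|=O(s^{-2}\log s)$. Thus $\boldsymbol y^s\to\boldsymbol\omega^*$, and both estimates in (7) hold for $\boldsymbol y^s$.

Now (6) gives $\|\boldsymbol w^s-J\boldsymbol y^s\|\le(4D+o(1))/s$. By (5), the same bound holds for every iterate of the stage, including the last. This proves convergence and the bound on the increments.

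Finally, $\gamma\,\mathrm{res}(J\boldsymbol y^s)\le\|\boldsymbol y^s-J\boldsymbol y^s\|$, and $\gamma\,\mathrm{res}$ is $\frac52$-Lipschitz on $Z$. This proves the residual bound. ∎

### Proof of Theorem 2

Generate all seeds in advance as independent standard Gaussian matrices $\eta^k\in\mathbb R^{N\times3}$. Row $i$ of $\eta^k$ is used if player $i$ enters round $k$.

A meeting *belongs to round $k$* if its averaging step uses counter $k$. It is a *closing* if its test succeeds. Let $\mathcal G^k$ be the graph of the meetings of round $k$, on all $N$ vertices. When these meetings are finite in number, let $W^k$ be their product and let $\Pi^k$ be the projector of Lemma 1.

A player $i$ entering round $k\ge2$ takes row $i$ of $(I-W^{k-1})\eta^{k-1}$ as its probe. Indeed, later meetings of round $k-1$ do not change row $i$ of the product. If $i$ skipped round $k-1$, that row of $W^{k-1}$ is $e_i^\top$.

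For the analysis, give player $i$ the weight vector $\alpha=e_i$ when it enters a round, and average these vectors at meetings. A player in round $k$ with weight vector $\alpha$ holds

$$v=\sum_j\alpha_jv_j^k,\qquad p^\top=\alpha^\top(I-W^{k-1})\eta^{k-1}.\tag{8}$$

Only players that have entered round $k$ have positive weight. The two players of a closing have the same $\alpha$.

*Step 1: every round ends.* Round 1 closes at the first meeting. Suppose that the largest counter stays equal to some $k\ge2$. By admissibility, all players eventually enter round $k$. Their probes then sum to zero, because $\mathbf 1^\top(I-W^{k-1})=0$. Since $c(t)\to\infty$, the probes tend to zero and some test succeeds, a contradiction.

Thus every $T_k$ is finite. By admissibility all counters tend to infinity, so each round contains finitely many meetings.

*Step 2: the weights can be chosen independently of the probe.* Fix $k\ge2$ and consider the *capped* run, in which the test of round $k$ is disabled. We claim that two properties hold at all times:

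- each capped counter equals $\min\{k_i,k\}$;
- each player with $k_i\le k$ has the same variables and weight vector in both runs.

We argue by induction over the meetings. If both players have true counters at most $k$, the two runs act identically, except for a possible closing of round $k$. If one true counter exceeds $k$, then after the meeting both do, and both capped counters equal $k$. This proves the claim.

Let $M_0=I,M_1,M_2,\dots$ be the successive products of the meetings of round $k$ in the capped run. By the claim, the weight vector of every true closing of round $k$ is a row of some $M_n$. Also, $W^{k-1}$ is the same in both runs.

The capped counters depend only on the tests of the rounds before $k$. Hence $W^{k-1}$, $\Pi^{k-1}$ and all $M_n$ are determined by the schedule and by $\eta^1,\dots,\eta^{k-2}$. We condition on these seeds. The matrix $\eta^{k-1}$ remains standard Gaussian.

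*Step 3: only finitely many tests are misleading.* Let $\varepsilon=k^{-11}$. Applying Lemma 1(ii) to each column gives

$$\|M_n-M_{n'}\|_F^2\le8N^2\big(\|M_{n'}\|_F^2-\|M_n\|_F^2\big),\qquad n\ge n'.$$

Split the sequence $(M_n)$ into blocks, starting a new block whenever the Frobenius distance from the first matrix of the current block exceeds $\varepsilon$. Since $\|M_0\|_F^2=N$, there are at most $1+8N^3/\varepsilon^2$ blocks. So the rows of all the $M_n$ are covered by at most $9N^4/\varepsilon^2$ sets of diameter at most $2\varepsilon$, however long the round lasts.

Call a row $\alpha$ *bad* if $\|(I-\Pi^{k-1})\alpha\|>k^{-3}$. Choose one bad representative $\alpha'$ from each covering set that contains a bad row.

The transpose of $W^{k-1}$ is the product of the same meetings in reverse order. By Lemma 1(iii), the vector $\alpha'^\top(I-W^{k-1})\eta^{k-1}$ is therefore centered Gaussian with covariance $\varsigma^2I_3$, where $\varsigma\ge k^{-3}/(4N^2)$. The probability that its norm is at most $r$ is at most $(r/\varsigma)^3$.

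Suppose that $\|\eta^{k-1}\|_F\le\log k$ and that a bad row passes the test. Then the vector of its representative has norm at most $\varepsilon+4\varepsilon\log k\le5\varepsilon\log k$. By a union bound, a bad row passes with probability at most

$$\mathbb P\big(\|\eta^{k-1}\|_F>\log k\big)+\frac{9N^4}{\varepsilon^2}\big(20N^2k^3\varepsilon\log k\big)^3.$$

The first term is summable in $k$ by the Gaussian tail bound. The second is $O(N^{10}k^{-2}\log^3k)$. By Borel–Cantelli, almost surely, for all large $k$ we have $\|\eta^{k-1}\|_F\le\log k$, and every closing of round $k$ satisfies

$$\|(I-\Pi^{k-1})\alpha\|\le k^{-3}.\tag{9}$$

*Step 4: late rounds involve all players.* A weight vector is obtained by applying meeting matrices, in reverse order, to a unit vector. Its smallest positive entry can decrease only when its support grows, and then at most by half. So its positive entries are at least $2^{1-N}$. For large $k$, inequality (9) thus forces the support of each closing of round $k$ to be a union of components of $\mathcal G^{k-1}$.

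After any averaging step in round $k\ge2$, the common weight vector is positive on some player that took part in a closing of round $k-1$. This follows by induction: a player enters round $k$ either through such a closing or by meeting a player already in round $k$. Assign to each closing of round $k$ one such closing of round $k-1$ as its parent.

Each round has a finite, nonzero number of closings. By König's lemma there is an infinite chain of closings, each the parent of the next. Let $S_k$ be the support of its closing in round $k$, and let $C_k$ be the component of $\mathcal G^k$ containing that closing pair. For large $k$,

$$S_k\subseteq C_k\subseteq S_{k+1}.$$

These sets therefore stabilize at a set $S$, which is a component of $\mathcal G^k$ for all large $k$. Only finitely many meetings join $S$ to its complement. By admissibility, $S$ contains every player.

Hence $\Pi^{k-1}=\Pi_0$ for large $k$, and (9) reads $\|\alpha-\frac1N\mathbf 1\|\le k^{-3}$. Every late closing has full support, which proves (i). Each $\hat v_i^k$ is a copy of the value $v$ at a closing of round $k$, so (8) and Cauchy–Schwarz prove (ii).

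*Step 5: duration of a round.* The product over $\lceil\log N\rceil+1$ full mixing periods is within $1/(2N)$ of $\Pi_0$, so all its entries are positive. That many full periods after $T_k$, every counter is therefore at least $k$.

If round $k$ has not closed by then, the probes sum to zero and have Frobenius norm at most $2\log k$, for large $k$. Each further period halves this bound. A test thus succeeds within $\lceil\log(2k^{11}\log k)\rceil$ further periods. It follows that

$$c(T_{k+1})-c(T_k)\le(11+o(1))\log k.$$

Summing proves (iii). ∎

### Proof of Theorem 3

By Theorem 2(i)–(ii), the variables indexed by rounds almost surely satisfy the hypotheses of Theorem 1.

For large $k$ and $T_k\le t<T_{k+1}$, each player holds $\omega_i^{k-1}$ or $\omega_i^k$. Hence $\|\boldsymbol\omega(t)-\boldsymbol\omega^k\|\le\|\boldsymbol\omega^{k-1}-\boldsymbol\omega^k\|$. Theorem 1 gives $\boldsymbol\omega(t)\to\boldsymbol\omega^*$ and, with $s=s(k)$,

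$$\gamma\,\mathrm{res}(\boldsymbol\omega(t))\le(38D+o(1))/s.$$

Since $k=(3+o(1))\,s\log s$, Theorem 2(iii) gives $c(t)\le(33+o(1))\,s\log^2s$. Thus $c(t)/\log^2c(t)\le(33+o(1))\,s$. The claim follows with $C_0=2\cdot38\cdot33$. ∎

### Proof of Theorem 4

Suppose that the strategies converge to the equilibrium for every game of the family and every admissible, eventually periodic schedule. We construct such a schedule with unbounded variables. We use only populations in which the number $\nu$ of type-1 players satisfies $3\le\nu\le N-3$.

*Step 1: reachable states.* Replace $V_1,V_2$ by the smallest subspaces that contain the ranges of $E_1,E_2$ and are preserved by all meetings. This changes no run and preserves static stability.

Fix the types. Let $R$ be the span of the network states reachable from some data $\boldsymbol h$ by finitely many meetings. The space $R$ is invariant under meetings and under permutations of players of the same type.

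Let $V'_\tau$ consist of those $v\in V_\tau$ for which $R$ contains the state with $v$ and $-v$ at two players of type $\tau$ and zero elsewhere. This subspace contains the range of $E_\tau$.

Place elements of the spaces $V'_\tau$ at two players $i,j$, and cancel them at other players of the same types. This state lies in $R$. Let $i$ and $j$ meet. Then subtract the state obtained by swapping $i$ with a player of its type outside $\{i,j\}$. The result shows that the new value at $i$ lies in $V'_{\tau_i}$, and the same argument applies to $j$. By minimality,

$$V'_\tau=V_\tau,\qquad\tau=1,2.\tag{10}$$

Write $U_{ij}$ for the action of a meeting on network states, and let $K=\sum_{i\ne j}\mathrm{range}(U_{ij}-I)$. By (10), any values at two players extend to an element of $R$. Hence $K=\sum_{i\ne j}(U_{ij}-I)R$.

Under the convergent cyclic order of the whole network, a reachable state and its image under $U_{ij}$ lead to the same limiting strategies. By linearity, every state in $K$ leads to zero limiting strategies. In particular, a state in $K$ that is fixed by all meetings has zero output.

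*Step 2: a conserved quantity with complex weights.* Define two spaces, neither of which depends on $\nu$:

- $X$ consists of the pairs $(\chi_1,\chi_2)\in V_1\times V_2$ such that $U_{\tau\tau'}$ fixes $(\chi_\tau,\chi_{\tau'})$ for all $\tau,\tau'$;
- $Y$ consists of the pairs $(\psi_1,\psi_2)$ of linear functionals such that every meeting conserves $\sum_i\psi_{\tau_i}(\xi_i)$.

Let $r=\dim Y\le2d$.

Consider a group with at least three players of each type, in a state fixed by all its meetings. We claim that

$$(\xi_i,\xi_j)\in X\quad\text{whenever }\tau_i=1,\ \tau_j=2.\tag{11}$$

The conditions for mixed types are immediate. For three distinct players $i,l,l'$ of one type, the pair $(\xi_i,\xi_i)=(\xi_i,\xi_l)-(\xi_{l'},\xi_l)+(\xi_{l'},\xi_i)$ is fixed as well. This proves (11).

Define $\mathcal A_\nu:X\to Y^*$ by

$$(\mathcal A_\nu\chi)(\psi)=\nu\,\psi_1(\chi_1)+(N-\nu)\,\psi_2(\chi_2).$$

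In real bases, this is a matrix with $r$ rows whose entries are affine in $\nu$.

Suppose that $\mathcal A_\nu\chi=0$, and consider the network state $\xi_i=\chi_{\tau_i}$. Averaging any conserved functional over type-preserving permutations gives an element of $Y$ with the same value at this state. So every conserved functional vanishes there, and the state lies in $K$. By Step 1,

$$\mathcal A_\nu\chi=0\ \Longrightarrow\ O_1\chi_1=0.\tag{12}$$

Now take $h_i=0$ for type 1 and $h_i=1$ for type 2. Solving $F(\boldsymbol x)=0$ shows that each type-1 player has the equilibrium strategy

$$\frac{\nu-N}{\nu-\nu_0},\qquad\nu_0=1+\frac{\imath N}{\varrho}.\tag{13}$$

Run the convergent cyclic order of the whole network, and average the limit state within each type. By (11), this gives some $\chi\in X$. By conservation, it solves $\mathcal A_\nu\chi=g_\nu$, where $g_\nu(\psi)=(N-\nu)\psi_2(E_21)$. Its output $O_1\chi_1$ equals (13). By (12), every real solution of this system has the same output.

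Suppose that $\mathcal A_{\nu_0}$ has rank $r$. Choose $r$ columns whose determinant $Q(\nu)$ does not vanish at $\nu_0$, with $Q=1$ if $r=0$. By Cramer's rule, the solution supported on these columns has output $P(\nu)/Q(\nu)$, where $P$ and $Q$ are polynomials of degree at most $r$. Therefore

$$(\nu-\nu_0)P(\nu)=(\nu-N)Q(\nu)$$

holds for at least $N-5-r$ integers $\nu$. Since $N>4d+6$, this number exceeds $r+1$, so the identity holds for all $\nu$. Setting $\nu=\nu_0$ gives a contradiction.

Thus $\mathcal A_{\nu_0}$ has a nonzero left null vector $\psi$ in the complexification of $Y$. Put

$$a_1=1-N/\nu_0,\qquad a_2=1,\qquad u_i=\psi_{\tau_i}(\xi_i)/a_{\tau_i}.$$

Every meeting conserves $\sum_ia_{\tau_i}u_i$. The null-vector relation says that $\psi_1(\chi_1)=a_1\psi_2(\chi_2)$ on $X$. By (11) and static stability, a group with at least three players of each type therefore drives all its $u_i$ to a common value when it meets in its cyclic order.

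Moreover, $\psi_2\ne0$. Otherwise that common value would always be zero, and conservation from arbitrary initial states would force $\psi_1=0$ too.

*Step 3: an unstable sweep.* Take $\nu=3$. Form a core of three players of each type, and number the remaining $n=N-6$ players $1,\dots,n$. Let $a_0=3a_1+3$, and let $u_0$ be the weighted mean of the core values. Set $\mu=1/(a_0+1)$. As $N\to\infty$, we have $\mu\to\mu_\infty=1/(7+3\imath\varrho)\notin\mathbb R$.

Running the core together with player $j$ to convergence replaces both $u_0$ and $u_j$ by $(1-\mu)u_0+\mu u_j$. Let $\mathcal M$ be the composition of these limit maps for $j=1,\dots,n$. If $z$ is a root of

$$\pi(z)=z^{n-1}(z-1+\mu)-\mu,$$

then this sweep multiplies the vector $u_0=1$, $u_j=z^{j-n}$ by $z^n$. Indeed, its $j$-th step produces the value $z^j$.

We claim that $\pi$ has a root of modulus greater than 1 for all large $N$. We have

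$$|e^{\imath\phi}-1+\mu_\infty|^2=|\mu_\infty|^2+2\phi\,\mathrm{Im}\,\mu_\infty+O(\phi^2).$$

So we can fix $z$ with $|z|=1$ and $\kappa<1$ such that $|z-1+\mu|\le\kappa|\mu|$ for all large $N$. With $w=z^{n-1}(z-1+\mu)$,

$$\mathrm{Re}\,\frac{z\pi'(z)}{\pi(z)}=\mathrm{Re}\,\frac{(n-1)w+z^n}{w-\mu}\le\frac{(n-1)\kappa}{1+\kappa}+\frac1{(1-\kappa)|\mu|}<\frac n2$$

for large $N$. If all roots $z_l$ lay in the closed unit disk, the left side would equal $\sum_l\mathrm{Re}\frac z{z-z_l}\ge\frac n2$. This proves the claim, with a threshold $N_0$ that depends only on $\varrho$.

*Step 4: an admissible schedule.* The sweep conserves $a_0u_0+\sum_{j\ge1}u_j$, so its unstable eigenvector lies in the hyperplane where this sum vanishes. Apply (10) to player $j$ and a type-2 player of the core. Since $\psi_2\ne0$, the image of the complexification of $R$ contains this hyperplane. Hence the restriction of $\mathcal M$ to $R$ has spectral radius greater than 1.

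Replace each limit map by a sufficiently large finite number of cycles. By continuity, the spectral radius on $R$ remains greater than 1. Reachable states span $R$, so one of them has an unbounded orbit under this finite sweep. Reach that state and repeat the sweep forever. This schedule is eventually periodic, and it is admissible because every player meets the core infinitely often. ∎
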